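# Decoupling polynomial maps with two inputs: the cost of coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decouple a polynomial map is to write it as a sum of branches, each of which is a fixed vector times a univariate polynomial in a linear form. For maps with two inputs, classical methods give the complex rank of the Jacobian tensor and of each homogeneous part. We ask whether the least number of branches, which couples these parts, is equally easy to compute. All maps are given by dense lists of rational coefficients.

We first show that, over the complex numbers, it is computable in polynomial time if the map has at most two outputs or at most two nonzero homogeneous parts. Second, we show that this range is sharp: with three outputs and three homogeneous parts, the problem is NP-hard over every field of characteristic zero. With three outputs and any number of parts, it is polynomial-time equivalent to deciding whether a polynomial system has a solution in the field. Both hardness results persist when the linear forms are supplied in advance.

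## 1. Introduction

Decoupled representations replace a multivariate nonlinearity by a few univariate ones. They are used to reduce and interpret models in system identification and, more recently, in neural networks [2, 5, 6]. They are usually computed from a canonical polyadic (CP) decomposition of a third-order tensor, built either from Jacobian matrices [2] or from coefficients [3].

Usevich, Dreesen and Ishteva [1] proved that these two tensors have the same rank when the sampling points are sufficiently many and in general position. They also pointed out that a CP decomposition need not decouple the map. The exact problem is a *coupled* decomposition of partially symmetric tensors, one for each homogeneous part. Their running example has two inputs, two outputs and three parts, and there the coupled decomposition succeeds numerically where the unstructured one fails.

In this paper we ask what the coupling costs. Two inputs are the natural setting for the question, because over $\mathbb C$ every separate ingredient is then tractable. Both third-order tensors are matrix pencils, whose rank follows from the Kronecker form [9, 10]. A single homogeneous part, or a single output, is handled by Sylvester's method for binary forms [7, 15]. Any difficulty must therefore come from coupling several outputs across several degrees.

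Earlier work on the coupled model concerns generic ranks, maximal ranks and identifiability [4, 8]. On the complexity side, tensor rank is NP-hard [11] and is equivalent to solving polynomial systems [12, 13]. Shitov [12] proved the same for symmetric rank, which is a special case of decoupling. These reductions need a growing number of variables, so they say nothing about two inputs.

We locate the boundary exactly. Let a two-input map have $n$ outputs and $h$ nonzero homogeneous parts.

- If $\min(n,h)\le 2$, the least number of complex branches is computable in polynomial time.
- For $n=h=3$, computing the least number of branches is NP-hard over every field of characteristic zero, including $\mathbb R$ and $\mathbb C$.
- For $n=3$ and unbounded $h$, the problem is as hard as arbitrary polynomial systems over the field. Thus the universality theorem of [12, 13] holds for decoupling with two inputs and three outputs.

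To our knowledge these results are new, apart from the classical case $\min(n,h)=1$. Our tools are Macaulay's inverse systems [15, 16] and a description of decompositions by polynomial matrices. The latter is modelled on the matrix denominators of realization theory [14], with the additional requirement that all zeros be semisimple.

The paper is organized as follows. Section 2 states the problem, and Section 3 translates it into polynomial matrices. Section 4 contains the first contribution, the algorithm. Section 5 constructs maps with a prescribed annihilator. Section 6 contains the second contribution, the two hardness theorems. Section 7 concludes.

### Notation

Throughout, $K$ is a field of characteristic zero, $S=K[x,y]$, and $S_t$ is the space of forms of degree $t$, with $S_t=0$ for $t<0$. A form $p$ acts on polynomials in $\mathbf u=(u_1,u_2)$ as $p(\partial)=p(\partial_1,\partial_2)$. A *direction* is a point of $\mathbb P^1(K)$, and we fix one vector $\mathbf v$ representing each direction. We write $\ell_{\mathbf v}^{\langle s\rangle}=(\mathbf v^\top\mathbf u)^s/s!$, which is zero by convention for $s<0$. Then

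$$p(\partial)\,\ell_{\mathbf v}^{\langle s\rangle}=p(\mathbf v)\,\ell_{\mathbf v}^{\langle s-t\rangle}\qquad(p\in S_t).\tag{1}$$

Running times are counted in bit operations. Inputs are dense lists of rational coefficients, so the degree is at most the input size.

## 2. The decoupling model with two inputs

Let $\mathbf f:K^2\to K^n$ be a polynomial map of degree $d$ without constant term. Its *decoupling rank* $R_K(\mathbf f)$ is the least $r$ for which

$$\mathbf f(\mathbf u)=\sum_{k=1}^r\mathbf w_k\,g_k(\mathbf v_k^\top\mathbf u),\tag{2}$$

with $\mathbf w_k\in K^n$, directions $\mathbf v_k$, and univariate polynomials $g_k$ over $K$.

**Example 1.** The running example of [1] is

$$\begin{aligned}
f_1&=-3u_1^3-9u_1^2u_2-27u_1u_2^2-15u_2^3-8u_1^2-8u_1u_2-20u_2^2+3u_1+9u_2,\\
f_2&=-7u_1^3-6u_1^2u_2+6u_1u_2^2+7u_2^3+10u_1^2+16u_1u_2+10u_2^2-3u_2.
\end{aligned}$$

It has $n=2$ and $h=3$. We return to it in Sections 3 and 4.

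It is useful to treat outputs and homogeneous parts alike. An *array* is an $n\times h$ matrix $\mathbf F$ of binary forms, together with integers $\alpha_i,\beta_j$, such that $F_{ij}$ is a possibly zero form of degree $\beta_j-\alpha_i\ge1$. Its rank $R_K(\mathbf F)$ is the least $r$ for which

$$F_{ij}=\sum_{k=1}^r w_{ik}\,c_{jk}\,\ell_{\mathbf v_k}^{\langle\beta_j-\alpha_i\rangle}\qquad\text{for all }i,j.\tag{3}$$

The array of a map $\mathbf f$ has the nonzero homogeneous parts of $\mathbf f$ as its columns, with $\alpha_i=0$. For this array, (3) is the coupled decomposition of [1, Section 6.2], and $R_K(\mathbf F)=R_K(\mathbf f)$.

The transpose of an array is an array, with row integers $-\beta_j$ and column integers $-\alpha_i$. The symmetry of (3) gives

$$R_K(\mathbf F^\top)=R_K(\mathbf F).\tag{4}$$

If the entries have degree at most $d$, then $R_K(\mathbf F)\le n(d+1)$, because each row can be decomposed on any $d+1$ directions.

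The *support* of a decomposition is the family of subspaces $W_{\mathbf v}=\operatorname{span}\{\mathbf w_k:\mathbf v_k=\mathbf v\}$. Once the support is known, finding a decomposition is a linear problem. We call a list of pairs $(\mathbf w_k,\mathbf v_k)$ *reduced* if the vectors $\mathbf w_k$ attached to each direction are linearly independent. Every minimal decomposition is reduced.

## 3. Decoupling and polynomial matrices

### 3.1. The annihilator

A *row of degree $t$* is a vector $\mathbf p=(p_1,\dots,p_n)$ with $p_i\in S_{t-\alpha_i}$. Let $N_t(\mathbf F)$ be the space of such rows with $\mathbf p(\partial)\mathbf F=0$. The *annihilator* $N(\mathbf F)=\bigoplus_tN_t(\mathbf F)$ is a graded $S$-module. Each $N_t$ is defined by linear equations, so its formation commutes with field extension. For a map, $N_t(\mathbf f)$ consists of the rows of degree $t$ with $\sum_ip_i(\partial)f_i=0$.

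**Lemma 1.** *Given $r$ reduced pairs $(\mathbf w_k,\mathbf v_k)$, let $I_t$ be the space of rows $\mathbf p$ of degree $t$ with $\mathbf p(\mathbf v_k)\mathbf w_k=0$ for all $k$, and let $I=\bigoplus_t I_t$.*

1. *The array $\mathbf F$ has a decomposition (3) on these pairs if and only if $I\subseteq N(\mathbf F)$.*
2. *The module $I$ has a basis of $n$ homogeneous rows. They form a matrix $\mathbf P_I$ with $\deg\det\mathbf P_I=r$.*

*Proof.* 1. The "only if" part follows from (1). For the converse, note that differentiation gives a perfect pairing between rows of degree $\beta_j$ and columns whose entries have degrees $\beta_j-\alpha_i$. By (1), $I_{\beta_j}$ is the orthogonal complement of the span of the columns $(w_{ik}\ell_{\mathbf v_k}^{\langle\beta_j-\alpha_i\rangle})_i$. If $I\subseteq N(\mathbf F)$, the $j$-th column of $\mathbf F$ therefore lies in this span.

2. A linear form that vanishes at no $\mathbf v_k$ is a nonzerodivisor on the module of all rows modulo $I$. By the Auslander–Buchsbaum formula [16], $I$ is graded free. For large $t$, interpolation shows that $I_t$ has codimension $r$. Hence $I$ has rank $n$, and its basis degrees $e_j$ satisfy

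$$r=\sum_i(t-\alpha_i+1)-\sum_j(t-e_j+1)=\sum_je_j-\sum_i\alpha_i=\deg\det\mathbf P_I.\qquad\square$$

### 3.2. A matrix form of Sylvester's theorem

Let $\mathbf P$ be an $n\times n$ matrix with homogeneous rows and nonzero determinant. The dimension of the right kernel of $\mathbf P(\mathbf v)$ is at most the multiplicity of $\mathbf v$ as a zero of $\det\mathbf P$. We call $\mathbf P$ *split over $K$* if

$$\sum_{\mathbf v\in\mathbb P^1(K)}\dim\ker\mathbf P(\mathbf v)=\deg\det\mathbf P.$$

Equivalently, all zeros of $\det\mathbf P$ are defined over $K$, and at each of them the corank equals the multiplicity. Homogeneous elementary row operations change neither the kernels nor this property. For $n=1$, a split matrix is a form with distinct roots in $\mathbb P^1(K)$, as in Sylvester's theorem.

**Theorem 1.** *The rank $R_K(\mathbf F)$ is the least value of $\deg\det\mathbf P$ over the split matrices $\mathbf P$ with rows in $N(\mathbf F)$. The supports of the minimal decompositions are exactly the families $(\ker\mathbf P(\mathbf v))_{\mathbf v}$ given by the minimizers.*

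*Proof.* Take a minimal decomposition, of length $r$. By Lemma 1, $\mathbf P_I$ has rows in $N(\mathbf F)$ and determinant of degree $r$. Moreover $W_{\mathbf v}\subseteq\ker\mathbf P_I(\mathbf v)$ and $\sum_{\mathbf v}\dim W_{\mathbf v}=r$. All these inclusions must be equalities, and $\mathbf P_I$ is split.

Conversely, let $\mathbf P$ be split with rows in $N(\mathbf F)$, and let $r=\deg\det\mathbf P$. Bases of its kernels give $r$ reduced pairs. The rows of $\mathbf P$ lie in the corresponding module $I$, so $\mathbf P=\mathbf U\mathbf P_I$ for a polynomial matrix $\mathbf U$. Comparing degrees shows that $\det\mathbf U$ is a nonzero constant. The rows of $\mathbf P$ thus generate $I$, so $I\subseteq N(\mathbf F)$, and Lemma 1 gives a decomposition on these pairs. $\square$

**Example 2.** In Example 1 we have $N_0=0$, $N_1=K\mathbf p$ and $N_2=S_1\mathbf p+K\mathbf q$, where

$$\begin{bmatrix}\mathbf p\\ \mathbf q\end{bmatrix}=\begin{bmatrix}x+y&-2x+4y\\0&(x-2y)(2x-y)\end{bmatrix}.$$

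The determinant has the simple zeros $(2,1)$, $(-1,1)$ and $(1,2)$. The kernels there are spanned by $(0,1)^\top$, $(1,0)^\top$ and $(-2,1)^\top$. Up to row operations, this is the only nonsingular matrix with rows in $N$ and determinant of degree at most three. So the rank is three and the minimal support is unique. It is the support recovered numerically in [1].

## 4. Two outputs or two homogeneous parts

**Theorem 2.** *Let $\mathbf f$ be a two-input map with rational coefficients that has at most two outputs or at most two nonzero homogeneous parts. Then $R_{\mathbb C}(\mathbf f)$ can be computed in polynomial time.*

Being split is not an open condition, so it does not suffice to test generic rows of the annihilator. The following procedure finds the linear conditions that the rows are forced to satisfy. We write $\det(\mathbf p,\mathbf q)$ for the determinant with rows $\mathbf p$ and $\mathbf q$.

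**Algorithm 1.** *Input:* an array with two rows, and integers $a\le b$.

0. If $N_a=0$, reject. Let $C$ be the greatest common divisor of all entries of all rows in $N_a$. Set $H=1$.
1. Let $B$ be the space of rows in $N_b$ that are divisible by $H$. If $\det(\mathbf p,\mathbf q)=0$ for all $\mathbf p\in N_a$ and $\mathbf q\in B$, reject. Otherwise let $G$ be the greatest common divisor of these determinants.
2. Let $H'$ be the squarefree form whose zeros are the multiple zeros of $G$. If $G$ has a zero of multiplicity at least three, or if $H'\nmid C$, reject.
3. If $H'\mid H$, accept. Otherwise replace $H$ by $\operatorname{lcm}(H,H')$ and return to Step 1.

**Lemma 2.** *Algorithm 1 accepts if and only if some $\mathbf p\in N_a$ and $\mathbf q\in N_b$ form a split matrix over $\mathbb C$.*

*Proof.* Over $\mathbb C$, a pair with nonzero determinant is split exactly when every multiple zero of the determinant is a double zero at which both rows vanish.

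The algorithm maintains the following invariant: $H$ is squarefree, $H\mid C$, and every split pair $(\mathbf p,\mathbf q)$ has $\mathbf q\in B$. Indeed, the determinant of such a pair is divisible by $G$, so $\mathbf q$ vanishes at the zeros of $H'$. Each return to Step 1 increases $\deg H$, so the algorithm stops.

*Rejections are correct.* By the invariant, this is clear except when $H'\nmid C$. In that case there are a multiple zero $\mathbf v$ of $G$ and a row $\mathbf p_0\in N_a$ with $\mathbf p_0(\mathbf v)\neq0$. Suppose that $(\mathbf p,\mathbf q)$ is split. Then both rows vanish at $\mathbf v$, and their determinant has order exactly two there.

Choose a linear form $\ell$ with $\ell(\mathbf v)\ne0$. Since $H\mid C$, we have $\ell^{b-a}\mathbf p\in B$. Hence $\det(\mathbf p_0,\mathbf p)$ and $\det(\mathbf p_0,\mathbf q)$ both have order at least two at $\mathbf v$. The identity

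$$\det(\mathbf p,\mathbf q)\,\mathbf p_0=\det(\mathbf p_0,\mathbf q)\,\mathbf p-\det(\mathbf p_0,\mathbf p)\,\mathbf q$$

now shows that $\det(\mathbf p,\mathbf q)$ has order at least three, a contradiction.

*Acceptance is correct.* At acceptance, every multiple zero of $G$ is double, and all rows in $N_a$ and $B$ vanish there. It remains to find a pair for which $\det(\mathbf p,\mathbf q)/G$ is squarefree and coprime to $G$.

Let $\xi$ and $\eta$ be linear coordinates on $N_a$ and $B$. The polynomial $\Delta=\det(\mathbf p,\mathbf q)/G\in\mathbb C[\xi,\eta,x,y]$ is linear in $\xi$ and linear in $\eta$. By the definition of $G$, each of its irreducible factors involves $\xi$ or $\eta$. No such factor can be repeated.

Let $G_0$ be the squarefree part of $G$. Then $\Delta G_0$ is squarefree, and by Gauss's lemma it remains squarefree as a binary form over $\mathbb C(\xi,\eta)$. Its discriminant is therefore nonzero, and a general choice of $(\xi,\eta)$ gives the required pair. $\square$

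*Proof of Theorem 2.* By (4), and after appending a zero row if necessary, we may assume that the array has two rows. Shift the degrees so that $\min\alpha_i=0$. Then $\max\alpha_i\le d$. Since the rank is at most $2(d+1)$, a minimizer in Theorem 1 has row degrees $0\le a\le b\le3d+2$. By Lemma 2, the rank is the least value of $a+b-\alpha_1-\alpha_2$ over the accepted pairs in this range.

Each run has $O(d)$ iterations. These use only linear algebra and polynomial gcds over $\mathbb Q$, since $C$ and $G$ can be computed from bases. Coefficient sizes do not accumulate. The form $H$ always divides the fixed form $C$, so its primitive integer multiple has polynomial size by Mignotte's bound [18]. The space $B$ is computed afresh from $N_b$ and $H$. $\square$

**Example 3.** For the map of Example 1, the pair $(a,b)=(1,1)$ is rejected in Step 1. For $(a,b)=(1,2)$ we obtain $G=(x+y)(x-2y)(2x-y)$ and $H'=1$, so the algorithm accepts at once.

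## 5. Maps with a prescribed annihilator

In the hardness proofs we design the annihilator first and obtain the map from it. From now on all $\alpha_i$ are zero. A *syzygy of degree $t$* among homogeneous rows $\mathbf p_i$ is a relation $\sum_i\theta_i\mathbf p_i=0$ with $\theta_i\in S_{t-\deg\mathbf p_i}$.

**Lemma 3.** *Let $J\subset\mathbb Q[x,y]^n$ be generated by $n+\sigma$ homogeneous rows of positive degree, whose matrix has rank $n$ at every point of $\mathbb P^1(\mathbb C)$. Their syzygies form a free module of rank $\sigma$, whose basis degrees $\delta_1,\dots,\delta_\sigma$ have the same sum as the degrees of the rows. Moreover:*

1. *If the $\delta_j$ are distinct and at least three, then $J=N(\mathbf f)$ for a map $\mathbf f$ with at most $\sigma$ nonzero homogeneous parts.*
2. *If $e\ge1$ and all $\delta_j\ge e+4\sigma$, then there is a map $\mathbf f$ with $N_t(\mathbf f)=J_t$ for all $t\le e$.*

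*In both cases $\mathbf f$ has rational coefficients and no constant term, and it is computable in polynomial time.*

*Proof.* By the rank assumption, $M=\mathbb Q[x,y]^n/J$ has finite length. The syzygy module is free by Hilbert's syzygy theorem. The Hilbert polynomial of $M$ is zero, which gives the rank of this module and the sum of the $\delta_j$.

Let $J_t^\perp$ be the space of homogeneous maps of degree $t$ annihilated by $J_t$. It is dual to $M_t$. The first derivatives of the elements of $J_{t+1}^\perp$ span a subspace of $J_t^\perp$, and the quotient is dual to

$$\{m\in M_t: xm=ym=0\}\cong\operatorname{Tor}_2(M,\mathbb Q)_{t+2}.$$

Computing Tor from our free resolution bounds the dimension of this quotient by the number of indices $j$ with $\delta_j=t+2$.

Choose a basis of a complement in each degree. We obtain homogeneous maps $\mathbf f_j$ of degree $\delta_j-2$, some possibly zero, which together with their derivatives span every $J_t^\perp$. A row of degree $t$ annihilates $\mathbf f_j$ exactly when it annihilates all derivatives of $\mathbf f_j$ that have degree $t$. Hence

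$$J=\bigcap_jN(\mathbf f_j).\tag{5}$$

This construction uses separate linear algebra in each degree $t\le\sum_j\delta_j$, so it takes polynomial time.

1. Take $\mathbf f=\sum_j\mathbf f_j$. The summands have distinct positive degrees, so (5) gives $N(\mathbf f)=J$.

2. Order the maps so that $\delta_1\ge\dots\ge\delta_\sigma$, and put

$$\mathbf f=\sum_{j=1}^\sigma\big(\partial_1^{2j-2}\mathbf f_j+\partial_2^{2j-1}\mathbf f_j\big).$$

The $2\sigma$ summands have distinct positive degrees, and $J\subseteq N(\mathbf f)$. Conversely, let $\mathbf p\in N_t(\mathbf f)$ with $t\le e$. The form $\mathbf p(\partial)\mathbf f_j$ is annihilated by both $\partial_1^{2j-2}$ and $\partial_2^{2j-1}$. If it were nonzero, its degree would be at most $4j-5$. But its degree is $\delta_j-2-t\ge4\sigma-2$. So it vanishes for every $j$, and $\mathbf p\in J_t$ by (5). $\square$

## 6. Three outputs

### 6.1. A bilinear condition

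With two rows, every condition forced by a multiple zero was linear. With three rows, bilinear conditions appear.

In this section we set $z=x/y$. A row of degree $t$ is written as a row of polynomials in $z$ of degree at most $t$, and a number $z$ stands for the direction $(z,1)$.

**Lemma 4.** *Let $\pi,\pi_1,\pi_2,\pi_3$ be monic polynomials whose product has distinct rational roots. Consider*

$$\mathbf P=\begin{bmatrix}\pi\pi_1&0&0\\ \phi&\pi_2&0\\ \phi'&\psi&\pi\pi_3\end{bmatrix},$$

*where each row has the degree of its diagonal entry. Then $\mathbf P$ is split over $K$ if and only if $\phi\psi=\pi_2\phi'$ at every root of $\pi$.*

*Proof.* The determinant is $\pi^2\pi_1\pi_2\pi_3$, and it has no zero at infinity. Its simple zeros impose no condition. At a root of $\pi$ the corank must be two. There the first row and the third column vanish, while $\pi_2\neq0$. So the corank is two exactly when the remaining $2\times2$ minor vanishes. $\square$

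### 6.2. Three homogeneous parts

The problem Exact Cover by 3-Sets gives distinct triples $C_1,\dots,C_\nu\subseteq\{1,\dots,3k\}$ and asks whether $k$ of them partition the ground set. It is NP-complete [17].

**Theorem 3.** *From an instance of Exact Cover by 3-Sets one can compute, in polynomial time, an integer $r$ and a rational polynomial map $\mathbf f$ with two inputs, three outputs and at most three nonzero homogeneous parts, with the following property. For every field $K$ of characteristic zero, $R_K(\mathbf f)\ge r$, with equality if and only if an exact cover exists.*

*Proof.* We may assume $\nu>k\ge1$. Put $k'=\nu-k$. We use the standard encoding of exact covers as subset products. Let $\omega_i$ be the product of the three primes indexed by $C_i$, and let $\lambda$ be the product of the first $3k$ primes. An index set $\Omega$ gives an exact cover if and only if $\prod_{i\in\Omega}\omega_i=\lambda$. The numbers $z_i=1/(1-\omega_i)$ are distinct and negative.

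*Step 1: the module.* Set

$$T=\{z_1,\dots,z_\nu\}\cup\{0,1,\dots,\nu+4\},\qquad \mu=|T|,\qquad \pi=\prod_{t\in T}(z-t).$$

Choose $\gamma\in\{\mu+k+1,\mu+k+2\}$ so that $E=\mu+3\gamma-k+1$ is odd, and put $\gamma'=\gamma+k'+1$. Note that $E>\gamma'$. Let $\pi_2$ and $\pi_3$ be monic of degrees $\gamma$ and $\gamma'-\mu$, and take the roots of $\pi_2\pi_3$ to be consecutive integers starting at $\nu+5$.

Let $\psi_3=\prod_{t=0}^{\nu+4}(z-t)$. Define $\phi_1,\dots,\phi_4,\psi_4$, of degree less than $\mu$, by the following values.

| $t$ | $\phi_1$ | $\phi_2$ | $\phi_3$ | $\phi_4$ | $\psi_4$ |
|---|---|---|---|---|---|
| $z_1,\dots,z_\nu$ | 1 | 0 | 0 | 0 | 0 |
| $0$ | 1 | $-1$ | 0 | 0 | 1 |
| $1$ | 1 | $-\lambda$ | 0 | 0 | 1 |
| $2$ | 0 | 0 | 1 | $-1$ | 0 |
| $3,\dots,\nu+4$ | 1 | 0 | 0 | 0 | 0 |

Let $J$ be generated by six rows, whose degrees are strictly increasing:

$$\begin{array}{ll}
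\mathbf p_0=(\pi,0,0)&\text{of degree }\mu,\\
\mathbf p_1=(\phi_1,0,0)&\text{of degree }\gamma-k,\\
\mathbf p_2=(\phi_2,\pi_2,0)&\text{of degree }\gamma,\\
\mathbf p_3=(\phi_3,\psi_3,0)&\text{of degree }\gamma+1,\\
\mathbf p_4=(\phi_4,\psi_4,\pi\pi_3)&\text{of degree }\gamma',\\
\mathbf p_5=(0,0,y^E)&\text{of degree }E.
\end{array}$$

*Step 2: the map.* Consider the $4\times2$ block formed by the first two entries of $\mathbf p_0,\dots,\mathbf p_3$. It has rank two everywhere:

- Outside $T$, including at infinity, $\mathbf p_0$ is nonzero and the second entries of $\mathbf p_2,\mathbf p_3$ do not both vanish.
- On $T$ we have $\pi_2\neq0$, and $\mathbf p_1$ or $\mathbf p_3$ takes the value $(1,0,0)$.

The third entries of $\mathbf p_4$ and $\mathbf p_5$ are coprime forms. Hence the full matrix has rank three everywhere.

By Lemma 3, the syzygies of the block have basis degrees $\delta_1,\delta_2$ with

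$$\delta_1+\delta_2=\mu+(\gamma-k)+\gamma+(\gamma+1)=E.$$

Since $E$ is odd, $\delta_1\neq\delta_2$. By coprimality, a syzygy that involves $\mathbf p_4$ or $\mathbf p_5$ has degree at least $\gamma'+E$. The syzygy module of all six rows therefore has basis degrees $\delta_1$, $\delta_2$ and some $\delta_3\ge\gamma'+E$. These are distinct and at least $\mu\ge 3$. Part 1 of Lemma 3 gives a map $\mathbf f$ with $N(\mathbf f)=J$ and at most three homogeneous parts. Put $r=\mu+\gamma+\gamma'$.

*Step 3: matrices of degree $r$.* Let $\mathbf P$ be nonsingular with rows in $N(\mathbf f)$, of degrees $e_1\le e_2\le e_3$. Clearly $e_1\ge\mu$. Rows of degree less than $\gamma$ have the form $(*,0,0)$, so $e_2\ge\gamma$. Rows of degree less than $\gamma'$ have third entry zero, so $e_3\ge\gamma'$. Theorem 1 now gives $R_K(\mathbf f)\ge r$.

If $\deg\det\mathbf P=r$, all three bounds are equalities. The first row is then a scalar multiple of $\mathbf p_0$. By nonsingularity, the second has a nonzero scalar coefficient on $\mathbf p_2$, and the third has one on $\mathbf p_4$. After row operations, the rows are

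$$\mathbf p_0,\qquad \mathbf p_2+a\mathbf p_1,\qquad \mathbf p_4+c\mathbf p_3+b\mathbf p_1,$$

where $a,b,c\in K[z]$ satisfy $\deg a\le k$, $\deg c\le k'$ and $\deg b\le\nu+1$. Conversely, every such triple gives a matrix with rows in $N(\mathbf f)$ and determinant of degree $r$. By Lemma 4 with $\pi_1=1$, this matrix is split if and only if

$$(\phi_2+a\phi_1)(\psi_4+c\psi_3)=\pi_2(\phi_4+c\phi_3+b\phi_1)\quad\text{on }T.\tag{6}$$

*Step 4: solving the conditions.* At the $\nu+2$ points $3,\dots,\nu+4$, equation (6) says that $b$ vanishes. Hence $b=0$, and the remaining conditions are

$$a(z_i)c(z_i)=0\quad(1\le i\le\nu),\qquad a(0)=1,\qquad a(1)=\lambda,\qquad c(2)=1.$$

The product $ac$ is nonzero, has degree at most $\nu$, and vanishes at all the $z_i$. So, for some set $\Omega$ of size $k$,

$$a=\prod_{i\in\Omega}\Big(1-\frac z{z_i}\Big),\qquad c=\prod_{i\notin\Omega}\frac{z-z_i}{2-z_i}.$$

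These polynomials satisfy every condition except possibly $a(1)=\lambda$. Since $a(1)=\prod_{i\in\Omega}\omega_i$, that condition holds exactly when $\Omega$ gives an exact cover. $\square$

### 6.3. Arbitrary polynomial systems

When the number of homogeneous parts may grow, Lemma 4 can express any system of equations.

**Theorem 4.** *From a finite system of polynomial equations with rational coefficients one can compute, in polynomial time, an integer $r$ and a rational polynomial map $\mathbf f$ with two inputs and three outputs, such that the following hold for every field $K$ of characteristic zero.*

1. *$R_K(\mathbf f)\ge r$, with equality if and only if the system has a solution over $K$.*
2. *In the case of equality, the solutions over $K$ are in bijection with the supports of the minimal decompositions of $\mathbf f$.*

*Proof.* By introducing unknowns for intermediate products, we may assume that the system has the form

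$$A_i(\xi)B_i(\xi)=C_i(\xi),\qquad i=1,\dots,\mu,\quad \xi\in K^k,\tag{7}$$

with affine functions $A_i,B_i,C_i$. This step preserves the solutions bijectively. We also include among the equations (7) the identities given by

$$(A_i,B_i,C_i)=(\xi_j,\ \tau,\ \tau\xi_j),\qquad 1\le j\le k,\quad\tau\in\{0,1,2\}.\tag{8}$$

*Step 1: the module.* Put $\sigma=2k+3$, $L=4\sigma+1$ and $e=\mu+(k+1)L+1$. Let $\pi=\prod_{i=1}^\mu(z-i)$. Choose monic $\pi_1,\pi_2,\pi_3$ of degrees $e-1-\mu$, $e$ and $e-\mu$, and take the roots of their product to be consecutive integers starting at $\mu+1$.

Interpolate polynomials $a_j,b_j,c_j$ of degree less than $\mu$, for $0\le j\le k$, such that for all $i$ and $\xi$,

$$\begin{aligned}
a_0(i)+\textstyle\sum_{j\ge1}\xi_ja_j(i)&=A_i(\xi),\\
b_0(i)+\textstyle\sum_{j\ge1}\xi_jb_j(i)&=\pi_2(i)B_i(\xi),\\
c_0(i)+\textstyle\sum_{j\ge1}\xi_jc_j(i)&=C_i(\xi).
\end{aligned}$$

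For $j\ge1$, add $z^{jL}\pi$ to both $a_j$ and $b_j$. This keeps their values at $1,\dots,\mu$ and makes their degrees equal to $\mu+jL$.

Let $J$ be generated by:

- the row $\mathbf p_0=(\pi\pi_1,0,0)$, of degree $e-1$;
- the rows $\mathbf p_1=(a_0,\pi_2,0)$ and $\mathbf p_2=(c_0,b_0,\pi\pi_3)$, of degree $e$;
- the rows $\mathbf q_j=(a_j,0,0)$ and $\mathbf q_j'=(c_j,b_j,0)$ for $1\le j\le k$, of degree $e$;
- the three unit rows multiplied by $y^{e+4\sigma}$.

*Step 2: the map.* These $3+\sigma$ rows have rank three everywhere. Use the last three at finite points, and $\mathbf p_0,\mathbf p_1,\mathbf p_2$ at infinity.

Consider a syzygy of degree less than $e+4\sigma$. It does not involve the last three rows, and its coefficients have degree less than $L$. The third column shows that the coefficient of $\mathbf p_2$ is zero. In the second column, the degrees of $b_1,\dots,b_k,\pi_2$ differ pairwise by at least $L$, so the coefficients of $\mathbf q_1',\dots,\mathbf q_k',\mathbf p_1$ are zero. The same argument for $a_1,\dots,a_k,\pi\pi_1$ in the first column removes the remaining coefficients.

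Part 2 of Lemma 3 therefore gives a map $\mathbf f$ with $N_t(\mathbf f)=J_t$ for all $t\le e$. Put $r=3e-1$.

*Step 3: split matrices of degree $r$.* We have $N_t=0$ for $t<e-1$, and $N_{e-1}=K\mathbf p_0$. A nonsingular matrix with rows in $N(\mathbf f)$ thus has determinant of degree at least $r$. Equality requires the row degrees $(e-1,e,e)$.

Suppose that such a matrix $\mathbf P$ is split. Its third column is nonzero, so row operations bring its rows to the form

$$\mathbf p_0,\qquad
\lambda\mathbf p_1+\sum_j(\xi_j\mathbf q_j+\zeta_j\mathbf q_j'),\qquad
\mathbf p_2+\lambda'\mathbf p_1+\sum_j(\xi_j'\mathbf q_j+\eta_j\mathbf q_j'),$$

with scalar coefficients. The first row is $(\pi\pi_1,0,0)$ and the third column is divisible by $\pi$, so $\pi^2\mid\det\mathbf P$. Hence $\mathbf P(i)$ has rank at most one for each $i\le\mu$. At the indices coming from (8), this says

$$(\xi_j+\tau\zeta_j)(\lambda'+\tau)=\lambda(\xi_j'+\tau\eta_j),\qquad\tau=0,1,2.$$

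Both sides have degree at most two in $\tau$, so their coefficients agree:

$$\zeta_j=0,\qquad \xi_j=\lambda\eta_j,\qquad \lambda'\xi_j=\lambda\xi_j'.$$

If $\lambda=0$, the second row is zero, which is impossible. Further row operations give $\lambda=1$ and $\lambda'=0$, and then $\eta=\xi$ and $\xi'=0$. Thus $\mathbf P$ is row equivalent to the matrix $\mathbf P(\xi)$ with rows

$$\mathbf p_0,\qquad\mathbf p_1+\sum_j\xi_j\mathbf q_j,\qquad\mathbf p_2+\sum_j\xi_j\mathbf q_j'.$$

By Lemma 4, for any $\xi\in K^k$ the matrix $\mathbf P(\xi)$ is split if and only if $\xi$ solves (7). Together with Theorem 1, this proves part 1. It also shows that every solution gives a minimal support and that every minimal support arises from a solution.

*Step 4: distinct supports.* For a solution $\xi$, the kernel of $\mathbf P(\xi)$ at $z=i$ is

$$\{\mathbf w:\ A_i(\xi)w_1+\pi_2(i)w_2=0\}.$$

It determines $A_i(\xi)$, and by (8) these values include every $\xi_j$. Different solutions therefore give different supports. $\square$

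**Corollary 1.** *Fix a field $K$ of characteristic zero. For rational maps with two inputs and three outputs, deciding whether $R_K(\mathbf f)\le r$ is polynomial-time equivalent to deciding whether a rational polynomial system has a solution over $K$. In particular, the problem is $\exists\mathbb R$-complete over $\mathbb R$, and it is equivalent to Hilbert's tenth problem for $\mathbb Q$ when $K=\mathbb Q$.*

*Proof.* One reduction is Theorem 4. For the other, we may assume $r\le3(d+1)$. Comparing coefficients in (2) then gives a polynomial system of polynomial size. $\square$

### 6.4. Consequences for the tensorizations

**Remark 1.** In both constructions, every split matrix of degree $r$ has the same determinant up to a scalar. Its roots are rational and known in advance, and they list the directions $\mathbf v_1,\dots,\mathbf v_r$ with their multiplicities. So the problems remain equally hard when the matrix $\mathbf V=[\mathbf v_1\ \cdots\ \mathbf v_r]$ is supplied. The difficulty lies entirely in choosing the vectors $\mathbf w_k$.

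**Remark 2.** A row of degree one is a constant $n\times2$ matrix of coefficients. It lies in $N_1(\mathbf f)$ exactly when this matrix is orthogonal to every Jacobian of $\mathbf f$. The CP rank of a third-order tensor depends only on the span of its frontal slices. With the sampling condition of [1, Theorem 1], the rank of either tensorization is therefore determined by $N_1(\mathbf f)$ alone.

All maps in Theorems 3 and 4 have $N_1(\mathbf f)=0$. Their Jacobians span the $3\times2$ matrices, so both tensors have CP rank six, whatever the answer to the encoded problem.

**Remark 3.** Adding unused inputs or zero outputs does not change the decoupling rank, since setting inputs to zero and deleting outputs sends branches to branches. The hardness results therefore hold for every fixed format with at least two inputs and at least three outputs.

## 7. Conclusions and perspectives

We have determined when coupling makes two-input decoupling hard over $\mathbb C$. The least number of branches is computable in polynomial time when there are at most two outputs or at most two homogeneous parts. With three of each it is NP-hard, over $\mathbb R$ as well as over $\mathbb C$. With three outputs and arbitrarily many parts, the supports of minimal decompositions can encode the solutions of any rational polynomial system.

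Consequently, unless $\mathrm P=\mathrm{NP}$, no way of imposing the structure of [1] can always find the minimal number of branches in polynomial time. This holds even though the underlying third-order tensor compresses to size $3\times2\times6$. It is a worst-case statement: our hard maps are special and have high degree, so it does not conflict with the success of numerical methods on typical examples.

The algorithm of Section 4 counts complex branches, and we have not treated the real or rational rank when $\min(n,h)\le2$. Two further questions remain. Do three homogeneous parts already suffice in Theorem 4? And how closely can the decoupling rank of a three-output map be approximated in polynomial time?
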